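\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{iopams}

\newcommand{\Rst}{{\mathbb{R}}}
\newcommand{\Zst}{{\mathbb{Z}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\VV}{{\mathbb{V}}}
\newcommand{\XX}{{\mathcal{X}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title[Landau levels in a random potential]{Landau levels in a random potential: hyperuniformity and integer filling}
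\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Electrons that fill a Landau level form a Weyl-Heisenberg ensemble, and such ensembles are hyperuniform. We determine what remains of this property in a random potential. The electrons are planar, non-interacting and at zero temperature, and the number variance is taken over both the electrons and the potential. Consider an alloy potential whose bumps add up to one and whose couplings are independent, with a common bounded density of compact support. If the Landau bands are separated by gaps, we prove that the variance in a disc of radius $R$ is of order $R$ at every positive integer filling and of order $R^2$ at every non-integer filling. No localization is assumed, so the transitions between Hall plateaux are included. For couplings with any non-degenerate law of compact support, hyperuniformity fails at almost every energy in the bands. Filled levels, in contrast, stay hyperuniform in every stationary potential that is uniformly smaller than half the level spacing, however slowly its correlations decay.
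\end{abstract}

\noindent{\it Keywords\/}: hyperuniformity, Landau levels, random potential, determinantal point process, number variance.

\maketitle

\section{Introduction}

A stationary point process in the plane is \emph{hyperuniform} if the variance $\sigma^2(R)$ of its number of points in a disc of radius $R$ is $o(R^2)$ \cite{TorStil,Tor}. Electrons in a constant magnetic field supply exactly solvable examples. Abreu, Pereira, Romero and Torquato \cite{APRT} identified the electrons of a filled Landau level with a Weyl-Heisenberg ensemble, and proved that the variance of these ensembles grows like the perimeter of the window. For Landau levels the asymptotic constant had been found by Shirai \cite{Shirai}.

One motivation for that work is the quantum Hall effect. The Hall plateaux, however, are caused by impurities, which the Weyl-Heisenberg ensembles leave out. A random potential broadens each level into a band. The Hall conductance is constant while the Fermi energy crosses localized states, and its jumps force delocalization somewhere in each band \cite{BES,GKS}. The correlation kernel is then random, no formula for it is available, and it need not decay rapidly. Are the electrons of such a system still hyperuniform?

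We answer this question for non-interacting electrons at zero temperature. The potential is a sum of lattice translates of one bump. The translates add up to one, and are multiplied by independent couplings with a common bounded density of compact support. Suppose that the bands are separated by gaps, and let $\nu>0$ be the filling factor. We will prove that the stationary process formed by the electrons satisfies
\begin{equation*}
\sigma^2(R)\asymp
\begin{cases}
R, & \text{if $\nu$ is an integer},\\
R^2, & \text{if $\nu$ is not an integer}.
\end{cases}
\end{equation*}
This is Theorem \ref{th_main}. It holds at every Fermi energy. In particular, at a transition between plateaux the variance grows neither more slowly nor faster than for a Poisson process.

Each half of the dichotomy holds more generally. Filled levels are hyperuniform in any stationary potential bounded by a constant less than half the level spacing, with no mixing assumption (Theorem \ref{th_stat}). The volume law inside the bands does not require gaps, and is also valid without a magnetic field (Theorem \ref{th_band}). If the couplings have no density, as in a binary alloy, hyperuniformity still fails at almost every energy in the bands (Theorem \ref{th_ae}).

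On physical grounds one expects hyperuniformity to go together with incompressibility. Jeon and Sakai \cite{JS1,JS2} have recently related spectral gaps to the hyperuniformity of the charge in quasiperiodic systems. The closest rigorous results known to us are of two kinds. The first are area laws for the entanglement entropy, which concern the quantum fluctuations in a fixed potential. They are known for Landau levels \cite{LSS}, for decaying perturbations of them \cite{Pf}, and for localized disordered fermions \cite{EPS}. The second are central limit theorems for traces of random Schr\"odinger operators, such as the one-dimensional results in \cite{Rez,PS}. The difficulty here is to treat a sharp Fermi energy with no information about the nature of the spectrum.

Our method is to smooth the Fermi step at an energy scale of order $1/R$, so that the charge displaced by an impurity stays within a distance of order $R$. Two estimates on this charge then hold uniformly in the scale. Its second moment is bounded, which refines the Wegner estimate \cite{Weg,CH,CHK}. Also, a suitable finite group of impurities always displaces at least half an electron, a fact related to the lower bounds on the density of states in \cite{Weg,Geb}. We turn the second estimate into a lower bound on the variance by a change of measure, following \cite{CR,Cha}. As in the work of Aizenman and Wehr on random fields \cite{AW}, the competing effects have the same order precisely in dimension two.

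Section \ref{sec_model} defines the ensembles and splits their variance into its sources. Section \ref{sec_res} contains the resolvent estimates, and Section \ref{sec_charge} applies them to the displaced charge. The results on hyperuniformity are stated and proved in Section \ref{sec_hy}, and Section \ref{sec_con} closes with a summary.

\section{Landau levels and their disordered ensembles}
\label{sec_model}

\subsection{The clean Landau levels}

A locally trace-class orthogonal projection $P$ on $L^2(\Rst^2)$ defines a determinantal point process (DPP) $\XX$ \cite{So}. If $\phi$ is bounded and has compact support, the sum $\XX(\phi)$ of its values over the points satisfies
\begin{equation}
\label{eq_dpp}
\EE[\XX(\phi)]=\trace(\phi P),\qquad
\VV[\XX(\phi)]=\frac12\iint\abs{\phi(x)-\phi(x')}^2\abs{P(x,x')}^2\,dx\,dx'.
\end{equation}
The trace is taken on $L^2$ of the support of $\phi$.

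The Landau Hamiltonian with field $B\geq0$ is
\begin{equation*}
H_B=\tfrac12(-i\nabla-A)^2,\qquad A(x)=\tfrac B2(-x_2,x_1).
\end{equation*}
For $B>0$ its spectrum consists of the levels $\epsilon_r=(r+\frac12)B$, $r=0,1,\dots$, and the projection onto each level has constant density $B/2\pi$. When $B=2\pi$, the DPP of the level $r$ is the Weyl-Heisenberg ensemble whose window is the Hermite function of order $r$ \cite{APRT}. The first $n$ levels together give the infinite polyanalytic Ginibre ensemble \cite{HH}. For $B=0$ the spectrum is $[0,\infty)$, and the Fermi projections give the Fermi-disc process \cite{TSZ}.

\subsection{The random potential}

\begin{definition}
Let $V$ be a real, jointly measurable, stationary random function on $\Rst^2$ with $\abs{V}\leq\lambda$. Put
\begin{equation*}
H=H_B+V,\qquad P=P_E=1_{(-\infty,E]}(H).
\end{equation*}
The \emph{disordered ensemble} $\XX_E$ is the point process which, given $V$, is the DPP of $P_E$. Its intensity is denoted by $\rho$. For $B>0$, its \emph{filling factor} is $\nu=2\pi\rho/B$.
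\end{definition}

We always take $E\geq-\lambda$, since there is no spectrum below $-\lambda$. The projection $P$ is locally trace-class by \eqref{eq_loc} below. Translating $V$ conjugates $H$ by a magnetic translation, that is, by a translation followed by multiplication by a phase. Phases do not affect a DPP, so $\XX_E$ is stationary.

\begin{definition}
\label{def_alloy}
An \emph{alloy potential} is a random function
\begin{equation*}
V(x)=\sum_{j\in\Zst^2}\omega_j\,u(x-j-\zeta)
\end{equation*}
with the following properties. The function $u\geq0$ is measurable, has compact support, and satisfies $\sum_ju(\cdot-j)=1$. The couplings $\omega_j$ are independent, with a common law $\mu$. The smallest closed interval carrying $\mu$ is $[-\lambda,\lambda]$, with $\lambda>0$. The shift $\zeta$ is uniform on $[0,1)^2$ and independent of the couplings. The alloy is \emph{regular} if $\mu$ has a bounded density.
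\end{definition}

The shift serves only to make $V$ stationary. Centring the interval at zero is no restriction, because adding a constant to all couplings merely shifts the energy. The union of the open \emph{bands} is
\begin{equation*}
\mathcal B=\{E:\dist(E,\spec H_B)<\lambda\}.
\end{equation*}
For $B>0$ the bands are separated by gaps exactly when $\lambda<B/2$.

\subsection{The number variance}

Let $D_R$ be the disc of radius $R$ centred at the origin, and put $\sigma^2(R)=\VV[\XX_E(D_R)]$. The relation $\asymp$ means that the ratio lies between two positive constants for large $R$. Conditioning on the potential gives
\begin{equation}
\label{eq_split}
\VV[\XX_E(\phi)]=\EE\,\VV[\XX_E(\phi)\mid V]+\VV[\trace(\phi P)].
\end{equation}
We call these the \emph{quantum term} and the \emph{disorder term}. The latter accounts for the variation of the mean density from place to place.

By stationarity, $\EE\abs{P(x,x')}^2=q(x'-x)$ almost everywhere, where $q\geq0$ and $\int q=\rho$. For $\phi=1_{D_R}$, the quantum term equals $\int q(x)\,\abs{D_R\setminus(D_R-x)}\,dx$. The area in this integral is at least $R\abs{x}$ when $\abs{x}\leq R$. Hence, if $\rho>0$ and $R$ is large,
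\begin{equation}
\label{eq_quantum}
cR\leq\EE\,\VV[\XX_E(D_R)\mid V]\leq\rho\pi R^2.
\end{equation}

For an alloy, $\EE[\trace(\phi P)\mid\zeta]$ is the integral of $\phi(\cdot+\zeta)$ against a positive $\Zst^2$-periodic measure with mass $\rho$ per cell. The Fourier coefficients of this measure are bounded by $\rho$. Parseval's identity therefore gives, as in \cite{Ken},
\begin{equation}
\label{eq_shift}
\VV[\trace(\phi P)]\leq\sup_\zeta\VV[\trace(\phi P)\mid\zeta]
+\rho^2\sum_{k\in\Zst^2\setminus\{0\}}\abs{\hat\phi(2\pi k)}^2,
\end{equation}
where $\hat\phi(k)=\int\phi(x)e^{ik\cdot x}dx$. For $\phi=1_{D_R}$ we have
\begin{equation}
\label{eq_bessel}
\abs{\hat\phi(k)}^2=4\pi^2R^2\abs{k}^{-2}J_1(R\abs{k})^2\leq CR\abs{k}^{-3},
\end{equation}
so the sum in \eqref{eq_shift} is $O(R)$.

When $\zeta$ is fixed, we translate the impurities to the integer points and move the observation window instead. We write $u_j=u(\cdot-j)$, $v_j=\sqrt{u_j}$ and $\partial_j=\partial/\partial\omega_j$. We fix $r_0\geq2$ such that $u_j$ is supported in the disc $D(j,r_0)$. If $F$ is a bounded measurable function of the couplings, continuously differentiable in each of them, the Efron-Stein inequality \cite{ES} implies
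\begin{equation}
\label{eq_es}
\VV[F]\leq\sum_j\EE\Big(\int_{-\lambda}^\lambda\abs{\partial_jF}\,d\omega_j\Big)^2.
\end{equation}

\section{Resolvent estimates}
\label{sec_res}

We write $G(z)=(H-z)^{-1}$ and denote the Hilbert-Schmidt norm by $\norm{\cdot}_2$. Inner products are antilinear in the first argument. The constants $c,C>0$ may depend on the model and are locally uniform in $E$. They never depend on the realization of $V$, on the site $j$, on the observation disc, or on the small parameters $y$ and $\eta$ used below.

\subsection{Decay away from the spectrum}

We use two standard facts. First, by the diamagnetic inequality \cite{AHS}, the kernel of $G_0=(H_B+1)^{-1}$ is dominated by that of $(-\frac12\Delta+1)^{-1}$, which decays exponentially and has a logarithmic singularity. Second, if $z$ stays in a bounded set and at a fixed positive distance from $\spec H$, then $e^{\kappa\abs{\cdot-j}}G(z)e^{-\kappa\abs{\cdot-j}}$ is uniformly bounded for some $\kappa\in(0,1)$. This is the Combes-Thomas estimate \cite{CT,GK}.

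Since $G(z)=G_0+G(z)(z+1-V)G_0$, it follows that
\begin{equation}
\label{eq_loc}
\trace\big(1_\Omega(1+H^2)^{-1}1_\Omega\big)=\norm{G(i)1_\Omega}_2^2\leq C\abs{\Omega}
\end{equation}
for measurable $\Omega$, and that, for $z$ as above,
\begin{equation}
\label{eq_ct}
\norm{e^{\kappa\abs{\cdot-j}}G(z)1_{D(j,r_0)}}_2\leq C.
\end{equation}

We also need an integration by parts. Put $\nabla_A=\nabla-iA$. For $\psi$ in the domain of $H$ and a real bounded Lipschitz function $\chi$,
\begin{equation}
\label{eq_parts}
\langle\chi^2\psi,(H-z)\psi\rangle=\tfrac12\norm{\chi\nabla_A\psi}^2
+\langle\psi\nabla\chi,\chi\nabla_A\psi\rangle+\langle\chi\psi,(V-z)\chi\psi\rangle.
\end{equation}
When $\re z=E$, the real part of this identity gives
\begin{equation}
\label{eq_cacc}
\norm{\chi\nabla_A\psi}^2\leq C\big(\norm{\chi\psi}^2+\norm{\psi\nabla\chi}^2+\norm{\chi(H-z)\psi}^2\big).
\end{equation}

\subsection{Decay near the spectrum}

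Near the real axis, the Combes-Thomas estimate carries a factor $1/\abs{\im z}$ that we cannot afford. We avoid it by comparing the tail of a solution with its own norm.

\begin{lemma}
\label{lem_decay}
Let $z=E\pm iy$ with $0<y\leq1$, and let $\psi=G(z)\varphi$ with $\varphi$ supported in $D(j,r_0)$. Then, for all $L\geq0$,
\begin{equation*}
\norm{1_{\{\abs{x-j}\geq L\}}\psi}\leq Ce^{-cyL}\norm{\psi}.
\end{equation*}
\end{lemma}

\begin{proof}
For $0<s\leq1$ and $T>0$, put
\begin{equation*}
w(x)=\exp\big(s\min\{(\abs{x-j}-r_0-1)_+,T\}\big),\qquad
\theta(x)=\min\{(\abs{x-j}-r_0)_+,1\}.
\end{equation*}
Since $\theta\varphi=0$, inequality \eqref{eq_cacc} with $\chi=\theta w$ gives $\norm{\theta w\nabla_A\psi}\leq C_1\norm{w\psi}$, with $C_1\geq1$ independent of $s$ and $T$.

Since $w=1$ on the support of $\varphi$,
\begin{equation*}
\im\langle w^2\psi,(H-z)\psi\rangle=\im\langle\psi,(H-z)\psi\rangle=-(\im z)\norm{\psi}^2.
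\end{equation*}
Take imaginary parts in \eqref{eq_parts} with $\chi=w$, and use $\abs{\nabla w}\leq s\theta w$. The result is
\begin{equation*}
y\norm{w\psi}^2\leq y\norm{\psi}^2+C_1s\norm{w\psi}^2.
\end{equation*}
With $s=y/(2C_1)$ we get $\norm{w\psi}^2\leq2\norm{\psi}^2$. Now let $T\to\infty$.
\end{proof}

\subsection{Spectral averaging}

The inequality in the next lemma is well known \cite{CH}. We give the proof because we also need the case of equality.

\begin{lemma}
\label{lem_avg}
Let $v\geq0$ be a bounded function, $\psi\in L^2(\Rst^2)$, and $h\geq0$ a Borel function on $\Rst$. Then
\begin{equation*}
\int_\Rst\langle v\psi,h(H+tv^2)v\psi\rangle\,dt\leq\norm{\psi}^2\int_\Rst h.
\end{equation*}
Equality holds if $\psi\in C_c^\infty$ and $v=1$ on the support of $\psi$.
\end{lemma}

\begin{proof}
Fix $z$ with $\im z>0$. For $\im t\leq0$ the operator $G_t=(H+tv^2-z)^{-1}$ is analytic in $t$ and has norm at most $1/\im z$. The function $F(t)=\langle v\psi,G_tv\psi\rangle$ satisfies
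\begin{equation*}
\im F(t)=(\im z)\norm{G_tv\psi}^2+\abs{\im t}\,\norm{vG_tv\psi}^2.
\end{equation*}
Thus $\im F\geq0$ and $\norm{vG_tv}\leq1/\abs{\im t}$. The Poisson formula in the lower half-plane and monotone convergence give
\begin{equation*}
\frac1\pi\int_\Rst\im F(t)\,dt=\lim_{s\to\infty}s\im F(-is)\leq\norm{\psi}^2.
\end{equation*}

Under the additional hypothesis, $\psi=G_tv\big(t\psi+(H-z)\psi\big)$. Taking the inner product with $v\psi=\psi$ at $t=-is$, we find $\norm{\psi}^2=-isF(-is)+O(1/s)$. So the limit equals $\norm{\psi}^2$.

We have bounded, respectively computed, the Poisson integral at every $z$ of the measure $I\mapsto\int\langle v\psi,1_I(H+tv^2)v\psi\rangle\,dt$. Stieltjes inversion gives both claims.
\end{proof}

\subsection{A second moment bound}

Up to a factor $\pi$, the local density of states at resolution $y$ is
\begin{equation*}
d_j(y)=y\norm{G(E\pm iy)v_j}_2^2=\trace\Big(v_j\frac{y}{(H-E)^2+y^2}v_j\Big).
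\end{equation*}
Later we will change the law of the couplings, so we allow dependence between them. A probability measure on $[-\lambda,\lambda]^{\Zst^2}$ is called \emph{$M$-regular} if the conditional law of each coupling, given all the others, has a density bounded by $M$.

\begin{lemma}
\label{lem_moment}
For every $M$-regular law, every $j$, and $0<y\leq1$,
\begin{equation*}
\EE\,d_j(y)\leq C_M,\qquad
\EE\Big(\int_{-\lambda}^\lambda d_j(y)\,d\omega_j\Big)^2\leq C_M.
\end{equation*}
In particular, $E$ is almost surely not an eigenvalue of $H$.
\end{lemma}

\begin{proof}
Let $p(e)=y/((e-E)^2+y^2)$ for $\abs{e-E}\leq1$, and $p(e)=0$ otherwise. Put $S=p(H)^{1/2}$ and $a_j=\norm{v_jS}_2^2$. By \eqref{eq_loc}, $d_j(y)\leq a_j+C$ and $a_j\leq C/y$. So it suffices to estimate $a_j$.

We first prove a deterministic inequality. By a magnetic translation we may take $j=0$. Cut a square $Q$ containing the support of $u$ into $n^2$ equal squares. Let $\Pi_n$ be the orthogonal projection onto the functions $v_0\varphi$ with $\varphi$ constant on each small square. Since $v_0\leq1$ and $A$ is bounded on $Q$, Poincar\'e's inequality and \eqref{eq_cacc} give
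\begin{align*}
\norm{(1-\Pi_n)v_0\psi}^2&\leq Cn^{-2}\norm{\nabla\psi}_{L^2(Q)}^2\\
&\leq Cn^{-2}\sum_{\abs{k}\leq r_1}\big(\norm{v_k\psi}^2+\norm{v_k(H-E)\psi}^2\big),
\end{align*}
where $r_1$ depends only on $u$. Apply this to the images under $S$ of an orthonormal basis, and sum. Since $(e-E)^2p(e)\leq p(e)$, we obtain
\begin{equation*}
a_0\leq\norm{\Pi_nv_0S}_2^2+Cn^{-2}\sum_{\abs{k}\leq r_1}a_k.
\end{equation*}
By Lemma \ref{lem_avg}, the integral of the first term on the right over $\omega_0$ is at most $\pi n^2$. Hence, for every $j$ and $n$,
\begin{equation*}
\int_{-\lambda}^\lambda a_j\,d\omega_j\leq\pi n^2+Cn^{-2}Y_j,\qquad
Y_j=\sum_{\abs{k-j}\leq r_1}\int_{-\lambda}^\lambda a_k\,d\omega_j.
\end{equation*}
This holds for all values of the remaining couplings, so $n$ may depend on them. The choice $n=\lceil(1+Y_j)^{1/4}\rceil$ yields
\begin{equation}
\label{eq_self}
\Big(\int_{-\lambda}^\lambda a_j\,d\omega_j\Big)^2\leq C(1+Y_j).
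\end{equation}

Let $m<\infty$ be the supremum of $\EE a_j$ over all $j$ and all $M$-regular laws. Replacing one coupling by an independent uniform variable preserves $M$-regularity, because $M\geq1/(2\lambda)$. Therefore $\EE Y_j\leq Cm$. On the other hand, $\EE a_j\leq M\,\EE\int a_j\,d\omega_j$. Now \eqref{eq_self} gives $m^2\leq CM^2(1+m)$, so $m\leq C_M$. A second use of \eqref{eq_self} gives the second moment bound.

Finally, $\norm{1_{\{E\}}(H)v_j}_2^2\leq y\,d_j(y)$, and the expectation of the right side tends to zero with $y$.
\end{proof}

\section{The charge displaced by the impurities}
\label{sec_charge}

\subsection{Smoothing the Fermi step}

Let $f=1_{(-\infty,E]}$. For $0<\eta\leq1$, put
\begin{equation*}
k_\eta(e)=\frac2\pi\frac{\eta^3}{((e-E)^2+\eta^2)^2},\qquad
f_\eta(e)=\int_e^\infty k_\eta,\qquad
g_\eta(e)=\frac{\eta^2}{(e-E)^2+\eta^2}.
\end{equation*}
Then $\int k_\eta=1$, and
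\begin{equation}
\label{eq_elem}
\abs{f-f_\eta}\leq g_\eta,\qquad\abs{f_\eta'}\leq g_\eta/\eta,\qquad\abs{g_\eta'}\leq g_\eta/\eta.
\end{equation}

Let $\Gamma$ be the positively oriented rectangle with corners $E\pm i$ and $-\lambda-1\pm i$. Let $\Gamma_0$ be $\Gamma$ without its right side. It lies at distance at least $1$ from $\spec H$. With $t=(e-E)/\eta$, we have $f_\eta(e)=\frac12-\frac1\pi\arctan t-\frac1\pi\frac{t}{1+t^2}$. Comparison with Cauchy's formula for $f$ shows that
\begin{equation}
\label{eq_rep}
\begin{split}
f_\eta(H)&=\frac{i}{2\pi}\int_{\Gamma_0}G(z)\,dz-\frac1\pi\int_\eta^1\re G(E+iy)\,dy-\frac\eta\pi\re G(E+i\eta),\\
g_\eta(H)&=\eta\im G(E+i\eta).
\end{split}
\end{equation}

The operators $G(z)v_j$ are Hilbert-Schmidt, so $\partial_jG=-Gu_jG$ holds in trace norm. For $h=f_\eta$ and $h=g_\eta$, it follows that $\partial_jh(H)$ is trace-class. By cyclicity of the trace,
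\begin{equation}
\label{eq_total}
\trace\,\partial_jh(H)=\trace\big(v_jh'(H)v_j\big).
\end{equation}

\subsection{One impurity}

Fix a disc $D$ of radius $R\geq2$, with any centre. Put
\begin{equation*}
N(h)=\trace(1_Dh(H)1_D),\qquad L_j=\dist(j,\partial D).
\end{equation*}
By \eqref{eq_loc}, $N(f)$, $N(f_\eta)$ and $N(g_\eta)$ are bounded functions of the couplings. Moreover,
\begin{equation}
\label{eq_rest}
\abs{N(f)-N(f_\eta)}\leq N(g_\eta)\leq\eta\sum_{\dist(j,D)\leq r_0}d_j(\eta).
\end{equation}
The following lemma says that the charge displaced by an impurity stays within a distance of order $1/\eta$.

\begin{lemma}
\label{lem_local}
For $h=f_\eta$ and $h=g_\eta$,
\begin{equation*}
\big|\partial_jN(h)-1_D(j)\trace\big(v_jh'(H)v_j\big)\big|\leq\mathcal E_j,
\end{equation*}
where
\begin{equation}
\label{eq_err}
\mathcal E_j=C\Big(e^{-cL_j}+e^{-c\eta L_j}d_j(\eta)+\int_\eta^1e^{-cyL_j}d_j(y)\frac{dy}y\Big).
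\end{equation}
Put $\beta(s)=e^{-cs}+\int_s^\infty e^{-ct}\,dt/t$. Under every $M$-regular law,
\begin{equation}
\label{eq_errmom}
\EE\Big(\int_{-\lambda}^\lambda\mathcal E_j\,d\omega_j\Big)^2\leq C_M\,\beta\big(\eta(1+L_j)\big)^2.
\end{equation}
\end{lemma}

\begin{proof}
The function $W=1_D-1_D(j)$ is bounded by $1$ and vanishes for $\abs{x-j}<L_j$. By \eqref{eq_total}, the quantity to be estimated is $\trace(W\partial_jh(H))$. We have
\begin{equation*}
\abs{\trace(WG(z)u_jG(z))}\leq\norm{WG(z)v_j}_2\norm{G(\bar z)v_j}_2.
\end{equation*}
On $\Gamma_0$ this is at most $Ce^{-cL_j}$, by \eqref{eq_ct}. At $z=E\pm iy$ it is at most $Ce^{-cyL_j}d_j(y)/y$, by Lemma \ref{lem_decay}. Inserting these bounds in \eqref{eq_rep} proves the first claim.

For the second, note that $e^{-cyL_j}\leq e^ce^{-cy(1+L_j)}$ when $y\leq1$. Now apply Minkowski's inequality and Lemma \ref{lem_moment}.
\end{proof}

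\subsection{A block of impurities}

Inside a band, lowering finitely many couplings forces charge across the Fermi energy. The number of couplings needed does not depend on $\eta$ or on the rest of the potential.

\begin{lemma}
\label{lem_block}
Let $E_0\in\mathcal B$. There are $a\in\Rst$ and $\delta\in(0,1)$ with $\abs{a}+\delta<\lambda$, and a finite set $\Lambda\subset\Zst^2$, with the following property. Suppose that two configurations $\omega^\pm$ agree outside a translate of $\Lambda$, and that $\omega_j^-\leq a-\delta$ and $\omega_j^+\geq a+\delta$ on this translate. If $\abs{E-E_0}\leq\delta/8$ and $\eta\leq\delta/8$, the corresponding Hamiltonians satisfy
\begin{equation*}
\trace\big(f_\eta(H^-)-f_\eta(H^+)\big)\geq\tfrac12.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $a$ with $\abs{a}<\lambda$ and $E_0-a\in\spec H_B$, and then $\delta<\min\{1,\lambda-\abs{a}\}$. Since $C_c^\infty$ is a core for $H_B$, there is a unit vector $\varphi\in C_c^\infty$ with $\norm{(H_B+a-E_0)\varphi}\leq\delta/8$. Thus
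\begin{equation*}
\psi=(H_B+a-E)\varphi\quad\text{satisfies}\quad\norm{\psi}\leq\delta/4.
\end{equation*}
Let $\Lambda$ consist of the sites $j$ for which the support of $u_j$ meets that of $\varphi$. Then $U=\sum_{j\in\Lambda}u_j$ equals $1$ on the supports of $\varphi$ and $\psi$. By magnetic translation, it suffices to treat $\Lambda$ itself.

For $t\in\Rst$, let $H_t$ have all couplings in $\Lambda$ equal to $a+t$, and the other couplings as in $\omega^\pm$. Put $q_t(\xi)=\langle\xi,k_\eta(H_t)\xi\rangle$. Lower the couplings in $\Lambda$ from $\omega^+$ to $a+\delta$, then together to $a-\delta$, and then to $\omega^-$. By \eqref{eq_total} and $f_\eta'=-k_\eta\leq0$, each stage adds a non-negative amount to the trace. Keeping only the middle stage,
\begin{equation*}
\trace\big(f_\eta(H^-)-f_\eta(H^+)\big)\geq\int_{-\delta}^\delta\trace\big(\sqrt U\,k_\eta(H_t)\sqrt U\big)\,dt
\geq\int_{-\delta}^\delta q_t(\varphi)\,dt.
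\end{equation*}

Lemma \ref{lem_avg} gives $\int_\Rst q_t(\varphi)\,dt=1$ and $\int_\Rst q_t(\psi)\,dt\leq\norm{\psi}^2$. Moreover, $t\varphi=(H_t-E)\varphi-\psi$ and $(e-E)^2k_\eta(e)\leq\eta/2$. Hence $t^2q_t(\varphi)\leq\eta+2q_t(\psi)$, and
\begin{equation*}
\int_{\abs{t}>\delta}q_t(\varphi)\,dt\leq\frac{2\eta}\delta+\frac{2\norm{\psi}^2}{\delta^2}\leq\frac14+\frac18.
\end{equation*}
The integral over $[-\delta,\delta]$ is therefore at least $\frac12$.
\end{proof}

\section{Hyperuniformity of the disordered ensembles}
\label{sec_hy}

\subsection{Filled Landau levels}

In this subsection $B>0$, $\lambda<B/2$, and $E=nB$ for an integer $n\geq1$. For every potential bounded by $\lambda$, the spectrum of $H$ lies within $\lambda$ of the Landau levels. So \eqref{eq_ct} holds on all of $\Gamma$, and
\begin{equation}
\label{eq_gap}
P=\frac i{2\pi}\oint_\Gamma G(z)\,dz,\qquad\oint_\Gamma G(z)^2\,dz=0.
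\end{equation}
The second identity expresses that a local change of the potential creates no net charge.

Put $b_j(\phi)=\sup_xe^{-\kappa\abs{x-j}}\abs{\phi(x)-\phi(j)}$. By \eqref{eq_gap}, the bound \eqref{eq_ct} also holds for $P$. Split the integral over $x'$ in \eqref{eq_dpp} into unit squares centred at the points $j$, and compare both values of $\phi$ with $\phi(j)$. This gives
\begin{equation}
\label{eq_b}
\VV[\XX_E(\phi)\mid V]\leq C\sum_jb_j(\phi)^2.
\end{equation}
For a disc, $b_j(1_D)\leq e^{-\kappa L_j}$, so the sum is $O(R)$.

\begin{theorem}
\label{th_stat}
Let $B>0$, let $V$ be any stationary potential with $\abs{V}\leq\lambda<B/2$, and let $n\geq1$ be an integer. Then $\XX_{nB}$ has filling factor $n$ and is hyperuniform.
\end{theorem}

\begin{proof}
We show that the mean density given $V$ differs from a constant by the divergence of a stationary field. Let $G_t(z;x,x')$ be the kernel of $(H_B+tV-z)^{-1}$, and put
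\begin{equation*}
\mathcal M(x,x')=-\frac i{2\pi}V(x')\int_0^1\oint_\Gamma G_t(z;x,x')\,G_t(z;x',x)\,dz\,dt.
\end{equation*}
By \eqref{eq_ct} and the Cauchy-Schwarz inequality, every unit square $Q$ satisfies
\begin{equation}
\label{eq_M}
\int_Q\int_{\Rst^2}e^{\kappa\abs{x-x'}}\abs{\mathcal M(x,x')}\,dx\,dx'\leq C.
\end{equation}
The second identity in \eqref{eq_gap} gives $\int\mathcal M(x,x')\,dx=0$ for almost every $x'$. Differentiate the first identity along the path $tV$ and integrate over $t$. For $\phi\in C_c^\infty$, this gives
\begin{equation}
\label{eq_div}
\trace(\phi P)-\frac{nB}{2\pi}\int\phi
=\iint\big(\phi(x)-\phi(x')\big)\mathcal M(x,x')\,dx\,dx'=\int\nabla\phi\cdot dF.
\end{equation}
Here $F=(F_1,F_2)$ is the vector measure
\begin{equation*}
F=\iint\mathcal M(x,x')\,(x-x')\int_0^1\delta_{x'+s(x-x')}\,ds\,dx\,dx'.
\end{equation*}
By \eqref{eq_M}, its total variation on unit squares is bounded by a constant. It is stationary, because the phases of the magnetic translations cancel in $\mathcal M$. Dilating $\phi$ in \eqref{eq_div} shows that $\rho=nB/2\pi$.

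Let $\Sigma$ be the spectral measure of the stationary random measure $\phi\mapsto\trace(\phi P)$, normalized by $\VV[\trace(\phi P)]=\int\abs{\hat\phi}^2d\Sigma$. Let $\Sigma_F$ be the sum of the spectral measures of $F_1$ and $F_2$. Testing with $e^{ik\cdot x}\phi(x)$ shows that both have uniformly bounded mass on unit squares. By \eqref{eq_div}, $d\Sigma\leq2\abs{k}^2d\Sigma_F$. Approximating $1_{D_R}$ by its mollifications and using \eqref{eq_bessel}, we obtain
\begin{equation*}
\frac{\VV[\trace(1_{D_R}P)]}{R^2}\leq C\int_{\abs{k}\leq1}J_1(R\abs{k})^2\,d\Sigma_F(k)
+\frac CR\int_{\abs{k}>1}\frac{d\Sigma(k)}{\abs{k}^3}.
\end{equation*}
The last integral is finite. The first tends to zero by dominated convergence, since $J_1$ vanishes at zero and at infinity. So the disorder term is $o(R^2)$, and the quantum term is $O(R)$ by \eqref{eq_b}.
\end{proof}

\begin{remark}
The last step is the known passage from a stationary electric field to hyperuniformity; see \cite{SWY,HL}.
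\end{remark}

For an alloy we recover the perimeter law of the clean ensembles. Recall that a process is \emph{number rigid} if the configuration outside any bounded Borel set almost surely determines the number of points inside it \cite{GP}.

\begin{theorem}
\label{th_gap}
Let $B>0$, let $V$ be an alloy potential with $\lambda<B/2$, and let $n\geq1$ be an integer. Then $\XX_{nB}$ satisfies $\sigma^2(R)\asymp R$ and is number rigid.
\end{theorem}

\begin{proof}
By \eqref{eq_gap}, the operator $\partial_jP=-\frac i{2\pi}\oint_\Gamma Gu_jG\,dz$ has trace zero. With \eqref{eq_ct}, this gives
\begin{equation*}
\abs{\partial_j\trace(\phi P)}=\big|\trace\big((\phi-\phi(j))\,\partial_jP\big)\big|\leq Cb_j(\phi).
\end{equation*}
We combine this bound with \eqref{eq_split}, \eqref{eq_shift}, \eqref{eq_es} and \eqref{eq_b}:
\begin{equation}
\label{eq_lin}
\VV[\XX_E(\phi)]\leq C\sup_\zeta\sum_jb_j\big(\phi(\cdot+\zeta)\big)^2+C\sum_{k\neq0}\abs{\hat\phi(2\pi k)}^2.
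\end{equation}
For a disc the right side is $O(R)$. The lower bound is \eqref{eq_quantum}.

Now let $\phi\in C_c^\infty$ equal $1$ near the origin, and apply \eqref{eq_lin} to $\phi(\cdot/L)$. By Taylor's formula,
\begin{equation*}
b_j\leq CL^{-1}\abs{\nabla\phi((j+\zeta)/L)}+C_\phi L^{-2},
\end{equation*}
and $b_j\leq C_\phi e^{-\kappa\abs{j}/2}$ for $\abs{j}\geq C_\phi L$. The Fourier sum tends to zero as $L\to\infty$. Thus the upper limit of the variance is at most $C\norm{\nabla\phi}^2$. In the plane, logarithmic cutoffs make this arbitrarily small. So every bounded set admits test functions that equal $1$ on it and have arbitrarily small variance. This is the criterion for number rigidity in \cite{GP}.
\end{proof}

\subsection{Partially filled bands}

\begin{theorem}
\label{th_band}
Let $B\geq0$ and let $V$ be a regular alloy potential. For every $E\in\mathcal B$, the ensemble $\XX_E$ satisfies $\sigma^2(R)\asymp R^2$.
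\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq_split}--\eqref{eq_bessel}, it suffices to show that $\VV[N(f)]\leq CR^2$ for fixed $\zeta$. Take $\eta=1/R$, and let $h$ be $f_\eta$ or $g_\eta$. By \eqref{eq_elem} and Lemma \ref{lem_local},
\begin{equation*}
\abs{\partial_jN(h)}\leq1_D(j)\,d_j(\eta)+\mathcal E_j.
\end{equation*}
At most $C(R+l)$ sites satisfy $l-1\leq L_j<l$. So \eqref{eq_es}, Lemma \ref{lem_moment} and \eqref{eq_errmom} give
\begin{equation*}
\VV[N(h)]\leq CR^2+C\sum_{l\geq1}(R+l)\,\beta(l/R)^2\leq CR^2.
\end{equation*}
The last step holds because $\beta$ is decreasing, grows logarithmically at zero, and decays exponentially at infinity.

By \eqref{eq_rest} and Lemma \ref{lem_moment}, $\EE N(g_\eta)\leq C\eta R^2=CR$. Together with the variance bound, this gives $\EE[N(g_\eta)^2]\leq CR^2$. Using \eqref{eq_rest} again,
\begin{equation*}
\VV[N(f)]\leq2\VV[N(f_\eta)]+2\EE[N(g_\eta)^2]\leq CR^2.
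\end{equation*}

\emph{Lower bound.} Take $a$, $\delta$ and $\Lambda$ from Lemma \ref{lem_block}, with $E_0=E$. Put
\begin{equation*}
\eta=K/R,\qquad\varepsilon=K'/R.
\end{equation*}
The constants $K$ and $K'$ will be chosen in this order, and $R$ is then taken large. Choose $J\asymp R^2$ disjoint translates of $\Lambda$ inside $D_{R/2}$, and call them blocks. Whatever the value of $\zeta$, their sites lie in the observation disc and satisfy $L_j\geq R/3$. The expectations below include $\zeta$.

Let $\mathsf m=\mu^{\otimes\Lambda}$. Let $\mathsf m^-$ be $\mathsf m$ conditioned on all couplings being at most $a-\delta$, and let $\mathsf m^+$ be $\mathsf m$ conditioned on all being at least $a+\delta$. Both events have positive probability, since $\abs{a}+\delta<\lambda$. For $0\leq s\leq\varepsilon$, let $\EE_s$ denote expectation when the blocks are independent with law
\begin{equation*}
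\mathsf m+s(\mathsf m^--\mathsf m^+),
\end{equation*}
and all other variables keep their original law. For large $R$, the density of this block law with respect to $\mathsf m$ lies in $[\frac12,\frac32]$.

The derivative of $\EE_sN(f_\eta)$ in $s$ is a sum over the blocks. The term of a block is the expected increase of $N(f_\eta)$ when a sample of $\mathsf m^+$ in that block is replaced by an independent sample of $\mathsf m^-$. Make this replacement one coupling at a time. By \eqref{eq_total} and Lemmas \ref{lem_local} and \ref{lem_block}, the increase is at least
\begin{equation}
\label{eq_step}
\frac12-\sum_{j\in\text{block}}\int_{-\lambda}^\lambda\mathcal E_j\,d\omega_j,
\end{equation}
where each $\mathcal E_j$ is evaluated at the relevant intermediate configuration.

Let $\mathcal R_1$ be the expectation of the sum in \eqref{eq_step}, averaged over the blocks and over $s\in[0,\varepsilon]$. Put
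\begin{equation*}
\mathcal R_2=\frac{\EE_0N(g_\eta)+\EE_\varepsilon N(g_\eta)}{\eta R^2}.
\end{equation*}
Integrating in $s$ and using \eqref{eq_rest}, we obtain
\begin{equation}
\label{eq_mean}
\EE_\varepsilon N(f)-\EE_0N(f)\geq\varepsilon J\big(\tfrac12-\mathcal R_1\big)-\eta R^2\mathcal R_2.
\end{equation}

All the laws that occur here are $M$-regular, with $M$ depending only on $\mu$, $a$ and $\delta$. Indeed, in the block being replaced the couplings are independent, and their laws are $\mu$ conditioned on fixed intervals. In the other blocks, the conditional densities are at most three times that of $\mu$. Consequently \eqref{eq_errmom}, \eqref{eq_rest} and Lemma \ref{lem_moment} give
\begin{equation}
\label{eq_R}
\mathcal R_1\leq C\beta(K/3),\qquad\mathcal R_2\leq C,
\end{equation}
with $C$ independent of $K$ and $K'$. Choose $K$ so that $C\beta(K/3)\leq\frac14$. The right side of \eqref{eq_mean} is then at least $(cK'-CK)R$. Choose $K'$ so that it is at least $R$.

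Let $Z$ be the density of the law with parameter $\varepsilon$ with respect to the original law. By independence of the blocks,
\begin{equation*}
\EE_0Z^2\leq(1+C\varepsilon^2)^J\leq e^{CK'^2}.
\end{equation*}
The left side of \eqref{eq_mean} is the covariance of $Z$ and $N(f)$ under the original law. By the Cauchy-Schwarz inequality and \eqref{eq_split},
\begin{equation*}
\sigma^2(R)\geq\VV[N(f)]\geq e^{-CK'^2}R^2.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
\label{rem_dim}
In dimension $d$, confining the displaced charge to the window requires $\eta\gtrsim R^{-1}$, while keeping $\EE_0Z^2$ bounded requires $\varepsilon\lesssim R^{-d/2}$. The proof needs $\varepsilon\gtrsim\eta$. So $d=2$ is the largest dimension in which this argument works.
\end{remark}

\begin{remark}
For $B=0$ we have $\mathcal B=(-\lambda,\infty)$. The Fermi-disc process therefore loses its hyperuniformity in every regular alloy potential, however weak. This separates it from the filled Landau levels.
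\end{remark}

Without regularity, we can average over the energy instead of the couplings.

\begin{theorem}
\label{th_ae}
Let $B\geq0$ and let $V$ be any alloy potential. For Lebesgue-almost every $E\in\mathcal B$, the ensemble $\XX_E$ is not hyperuniform.
\end{theorem}

\begin{proof}
Fix $E_0\in\mathcal B$, and let $I=[E_0-\delta/8,E_0+\delta/8]$ be the interval of Lemma \ref{lem_block}. The proof of \eqref{eq_mean} and the bound on $Z$ did not use regularity, and they hold for all $E\in I$. For every configuration, \eqref{eq_loc} gives $\int_Id_j(y)\,dE\leq C$. By \eqref{eq_rest} and \eqref{eq_err}, the bounds \eqref{eq_R} therefore hold for $\int_I\mathcal R_1\,dE$ and $\int_I\mathcal R_2\,dE$.

Let $\theta>0$. By Markov's inequality, for each large $R$ the bounds \eqref{eq_R} hold with $C/\theta$ in place of $C$, outside a subset of $I$ of measure at most $2\theta$. Choose $K$ and $K'$ for this constant. Outside that subset, $\sigma^2(R)\geq c_\theta R^2$. The energies at which this happens for infinitely many integers $R$ form a set of measure at least $\abs{I}-2\theta$. Let $\theta\to0$, and cover $\mathcal B$ by countably many such intervals.
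\end{proof}

\subsection{The integer filling criterion}

We can now prove the main result.

\begin{theorem}
\label{th_main}
Let $B>0$, let $V$ be a regular alloy potential, and let $E$ be any energy at which the filling factor $\nu$ is positive.
\begin{enumerate}
\item If $\lambda<B/2$, then $\sigma^2(R)\asymp R$ when $\nu$ is an integer, and $\sigma^2(R)\asymp R^2$ when it is not. In particular, $\XX_E$ is hyperuniform if and only if $\nu$ is an integer.
\item If $\lambda>B/2$, then $\sigma^2(R)\asymp R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_moment}, a given energy is almost surely not an eigenvalue. So $\nu>0$ implies $E>\epsilon_0-\lambda$. If $\lambda>B/2$, all such energies belong to $\mathcal B$, and Theorem \ref{th_band} applies.

Let $\lambda<B/2$. If $E\notin\mathcal B$, then $\epsilon_{n-1}+\lambda\leq E\leq\epsilon_n-\lambda$ for some $n\geq1$, and $P_E=P_{nB}$ almost surely. Theorems \ref{th_stat} and \ref{th_gap} give $\nu=n$ and $\sigma^2(R)\asymp R$.

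If instead $\abs{E-\epsilon_r}<\lambda$, then $\sigma^2(R)\asymp R^2$ by Theorem \ref{th_band}. Since $P_{rB}\leq P_E\leq P_{(r+1)B}$, with $P_0=0$, we have $r\leq\nu\leq r+1$. Nested projections with the same intensity coincide almost surely. So an integer value of $\nu$ would make $P_E$ equal to $P_{rB}$ or $P_{(r+1)B}$. This would give $\sigma^2(R)=O(R)$, a contradiction.
\end{proof}

\begin{remark}
The Hall conductance is constant on intervals of localization \cite{BES,GKS}. Wherever such an interval extends from a gap into a band, Theorem \ref{th_main} shows that hyperuniformity is lost at the band edge while the conductance stays quantized.
\end{remark}

\subsection{Fluctuations in a fixed potential}

The volume law comes entirely from the disorder term. The quantum term exceeds the perimeter by at most a logarithm, whether or not the states near the Fermi energy are localized.

\begin{prop}
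Let $B\geq0$ and let $V$ be a regular alloy potential. For every $E$ and $R\geq2$,
\begin{equation*}
\EE\,\VV[\XX_E(D_R)\mid V]\leq CR\log R.
\end{equation*}
\end{prop}

\begin{proof}
Fix $\zeta$, and let $W$ be the indicator of $\{\abs{x-j}\geq L\}$. Lemmas \ref{lem_decay} and \ref{lem_moment} give $\EE\norm{WG(E\pm iy)v_j}_2^2\leq Ce^{-2cyL}/y$. By \eqref{eq_rep}, \eqref{eq_ct} and Minkowski's inequality,
\begin{equation*}
\big(\EE\norm{Wf_\eta(H)v_j}_2^2\big)^{1/2}\leq Ce^{-cL}+C\int_0^1e^{-cyL}\frac{dy}{\sqrt y}+C\sqrt\eta.
\end{equation*}
Almost surely $f_\eta(H)\to P$ strongly as $\eta\to0$. Fatou's lemma gives $\EE\norm{WPv_j}_2^2\leq C/(1+L)$. By \eqref{eq_dpp}, the conditional variance is $\norm{1_{D^c}P1_D}_2^2$. Its expectation is at most
\begin{equation*}
\sum_{\dist(j,D)\leq r_0}\EE\norm{1_{D^c}Pv_j}_2^2\leq CR+\sum_{j\in D}\frac C{1+L_j}\leq CR\log R.\qedhere
\end{equation*}
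\end{proof}

\section{Conclusions}
\label{sec_con}

For non-interacting planar electrons in a regular alloy potential with separated Landau bands, we determined the growth of the number variance at every Fermi energy. At integer filling, the perimeter law of the Weyl-Heisenberg ensembles survives and the process is number rigid. At every other filling, the variance is proportional to the area, up to bounded factors. The difference lies in the response to a local change of the potential: filled levels only rearrange their charge, while a partially filled band gains or loses some.

Several questions are not settled here. We have not shown that $\sigma^2(R)/R^2$ converges inside the bands, and we have not treated the energies at which two bands touch when $\lambda=B/2$. For singular couplings, our result inside the bands covers almost every energy rather than every energy. In higher dimensions the argument meets the obstruction described in Remark \ref{rem_dim}.

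\end{document}
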